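\documentclass[12pt, oneside, reqno]{amsart}

\usepackage{amsthm,amssymb,amsmath,amsfonts,a4wide}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{Theorem}{Theorem}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\mB}{\mathcal B}
\newcommand{\mC}{\mathcal C}
\newcommand{\mM}{\mathcal M}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\let\eps=\varepsilon
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[A Hautus criterion for approximate pursuit]{On a Hautus criterion for approximate pursuit in linear differential games in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The game $\dot x=Ax+Bu-Cv$ with $L^2$ constraints is studied for an arbitrary semigroup generator $A$ on a Hilbert space and admissible control operators $B$, $C$. It is proved that the pursuer can reach every neighbourhood of the origin, in a time bounded on bounded sets of initial states, if and only if $(A,B)$ is stabilizable with vanishing energy and a Hautus inequality comparing the two players holds on the imaginary axis. For pairs stabilizable with vanishing energy, the undamped modes alone determine a critical ratio of resources, below which the evader escapes to infinity from every nonzero state. Applications to block diagonal systems in $\ell^2$, a chain of oscillators and the wave equation are given.
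\end{abstract}
\maketitle

\section{Introduction and statement of the problem}

Let $X$, $U$, $V$ be real separable Hilbert spaces and let $A$ generate a strongly continuous semigroup $e^{tA}$ on $X$. We study the differential game
\begin{equation}\label{eq:game}
\dot x=Ax+Bu-Cv,\qquad x(0)=x_0\in X,
\end{equation}
in which the pursuer chooses $u(t)\in U$ and the evader chooses $v(t)\in V$. Their resources $\rho,\sigma>0$ are fixed, and the controls must satisfy
\begin{equation}\label{eq:constr}
\int_0^\infty\|u(t)\|^2dt\le\rho^2,\qquad \int_0^\infty\|v(t)\|^2dt\le\sigma^2 .
\end{equation}
The operators $B$ and $C$ may be unbounded, as in boundary control. We only require them to be admissible. This means that $B^*:D(A^*)\to U$ and $C^*:D(A^*)\to V$ are bounded in the graph norm and
\begin{equation}\label{eq:adm}
\int_0^1\big(\|B^*e^{tA^*}\phi\|^2+\|C^*e^{tA^*}\phi\|^2\big)dt\le \mathrm{const}\,\|\phi\|^2,\qquad \phi\in D(A^*).
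\end{equation}
The pursuer tries to bring the state to the origin (exact capture), or to a ball $\|x\|\le l$ of arbitrarily small radius (approximate capture). The evader tries to prevent this.

The classical sufficient conditions for pursuit under integral constraints are of Pontryagin's type \cite{N,CB}: the pursuer should be able to reproduce the effect of the evader's control and still have some resource left. Capture within a positive radius is treated in \cite{Sam} for simple motion. When both players act in the same way, the usual condition is $\rho>\sigma$; see \cite{IAK} for finite systems and \cite{ST,I} for infinite ones. Ruziboev, Mamayusupov, Ibragimov and Khaitmetov \cite{RMIK} obtained exact capture under this condition for a stable block diagonal system in $\ell^2$ with $B=C=\id$. They conjectured that, because of asymptotic stability, pursuit can be completed for all $\rho,\sigma>0$. They also pointed to the need for an analogue of the Kalman condition for more general equations, and named weakly interacting particles as the long-term aim.

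For sure exact capture against a fully informed evader, the conjecture is ruled out by the evasion result of \cite{IAK} for $\rho\le\sigma$, applied to one block. But avoiding a single point says little about the role of stability, since the state may still tend to zero. The question behind the conjecture therefore remains: \emph{how much weaker than the evader may the pursuer be, and which property of the dynamics decides this?}

We answer it for approximate capture. Theorem \ref{thm:crit} gives a necessary and sufficient condition, valid for every system \eqref{eq:game}, for approximate capture from all initial states in a time bounded on bounded sets. The condition has two parts. First, the pursuer must be able to do the job with arbitrarily little energy when there is no evader. Second, he must be the stronger player on the undamped modes of $A$. On all other modes he may be arbitrarily weak, and the evader may act in directions in which the pursuer cannot act at all. Assuming the first part, Theorem \ref{thm:dich} decides the game for all $\rho$, $\sigma$ and $x_0$. Theorem \ref{thm:exact} shows that the same threshold governs exact capture with probability one when the evader reacts with a lag $h>0$, provided that $C=BF$ with $F$ bounded and the system is null controllable in time $h$. We then apply these results to the system of \cite{RMIK}, to a chain of coupled oscillators and to waves.

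The closest earlier results known to us come from control theory. The first part of the condition is a uniform, approximate form of null controllability with vanishing energy, introduced by Priola and Zabczyk \cite{PZ,PPZ}. The second is a two-player form of the Hautus test \cite{H}. Our pursuit strategy rests on an $H^\infty$ estimate for a plant with zeros on the imaginary axis. In finite dimensions the attainable gains for such plants were characterized by Scherer \cite{Sch}. Our feedback is a sampled version of the low-and-high gain design of \cite{SLT}, and we pass from resolvent estimates to estimates in time by the Fourier transform, as in \cite{BZ}. A lower bound on a gain does not yield evasion, because the evader has to stay away from the origin at every moment with a finite total resource. Responding to the pursuer's past control is a familiar device in evasion problems (see, e.g., \cite{ISA}). We combine it with a passage through an infinite sequence of approximate modes. To our knowledge the resulting criterion for the game is new also in finite dimensions.

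\section{Main results}

Controls satisfying \eqref{eq:constr} are called admissible. We write $\|\cdot\|_{[s,t]}$ for the $L^2$ norm on $[s,t]$. The symbol $\|\cdot\|_2$ denotes the $L^2$ norm on $[0,\infty)$ or the $\ell^2$ norm of a sequence. Spaces and operators are complexified whenever complex numbers appear.

\begin{definition}
A \textbf{strategy} of a player is a map from the admissible controls of the opponent to his own admissible controls with the following property: for every $t\ge0$, controls that agree a.e.\ on $[0,t]$ receive responses that agree a.e.\ on $[0,t]$. The strategy has \textbf{lag} $h>0$ if these responses agree a.e.\ on $[0,t+h]$. A strategy \textbf{ensures} a property if the property holds for every admissible control of the opponent.
\end{definition}

If one of two opposing strategies has a lag $h>0$, they determine a unique pair of controls, by induction over the intervals $[0,kh]$. So whatever a strategy with a lag ensures holds against every strategy of the opponent.

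\begin{definition}
\textbf{Approximate pursuit can be completed in the large} if for all $R,l>0$ there is $\vartheta>0$ such that, from every $x_0$ with $\|x_0\|\le R$, some strategy of the pursuer ensures $\min_{0\le t\le\vartheta}\|x(t)\|\le l$.
\end{definition}

\begin{definition}\label{def:sve}
Consider \eqref{eq:game} with $v=0$. The pair $(A,B)$ is \textbf{stabilizable with vanishing energy} if for every $\eps>0$ there is $T>0$ such that for every $x_0$ one can find a control $u$ and a time $t\le T$ with
\[
\|u\|_2\le\eps\|x_0\|,\qquad \|x(t)\|\le\eps\|x_0\|.
\]
It is \textbf{null controllable in time} $h$ if there is $K_h$ such that every $x_0$ can be steered to $x(h)=0$ with $\|u\|_2\le K_h\|x_0\|$.
\end{definition}

Stabilizability with vanishing energy holds if the semigroup is bounded and the pair is null controllable in some time (Lemma \ref{lem:bounded}). In finite dimensions it holds if the Kalman rank condition is satisfied and no eigenvalue of $A$ has positive real part \cite{PZ}.

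\begin{definition}
The \textbf{critical ratio} $\gamma_*\in[0,\infty]$ is the infimum of those $\gamma>0$ for which there is $K$ such that
\begin{equation}\label{eq:gamma}
\|C^*\phi\|^2\le\gamma^2\|B^*\phi\|^2+K\|(A^*-i\omega)\phi\|^2\quad\text{for all }\omega\in\RR,\ \phi\in D(A^*).
\end{equation}
\end{definition}

Our main result is the following.

\begin{Theorem}\label{thm:crit}
For the game \eqref{eq:game}--\eqref{eq:adm} the following are equivalent.
\begin{itemize}
\item[(a)] Approximate pursuit can be completed in the large.
\item[(b)] $(A,B)$ is stabilizable with vanishing energy, and there are $c,K>0$ such that for all $\omega\in\RR$ and $\phi\in D(A^*)$
\begin{equation}\label{eq:hautus}
\rho^2\|B^*\phi\|^2-\sigma^2\|C^*\phi\|^2+K\|(A^*-i\omega)\phi\|^2\ge c\|\phi\|^2 .
\end{equation}
\item[(c)] $(A,B)$ is stabilizable with vanishing energy and $\rho>\gamma_*\sigma$.
\end{itemize}
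\end{Theorem}

For pairs stabilizable with vanishing energy, $\gamma_*$ is the largest limit of $\|C^*\phi_n\|/\|B^*\phi_n\|$ along approximate eigenvectors of $A^*$ with imaginary eigenvalues (Lemma \ref{lem:modes}). If moreover $\dim X<\infty$, this reads
\[
\gamma_*=\max\Big\{\frac{\|C^*\phi\|}{\|B^*\phi\|}:\ A^*\phi=i\omega\phi,\ \omega\in\RR,\ \phi\ne0\Big\},\qquad \max\emptyset=0 .
\]
The next theorem shows that, away from the critical ratio, the winner does not depend on the initial state.

\begin{Theorem}\label{thm:dich}
Let $(A,B)$ be stabilizable with vanishing energy and let $x_0\ne0$. Then $\gamma_*<\infty$ and the following hold.
\begin{itemize}
\item[(i)] If $\rho>\gamma_*\sigma$, then for every $h>0$ the pursuer has a linear feedback strategy which uses only the states $x(kh)$, $k=0,1,\dots$, and ensures $x(t)\to0$. For some constant $K$ and every $l>0$ it ensures $\|x(t)\|\le l$ at some time $t\le K/l^2$. The feedback and $K$ can be taken the same for all $x_0$ in a bounded set.
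\item[(ii)] If $\rho<\gamma_*\sigma$, then there are $l>0$ and a strategy of the evader with a positive lag which ensures
\[
\|x(t)\|\ge l\ \text{ for all }t\ge0,\qquad \lim_{t\to\infty}\|x(t)\|=\infty .
\]
\item[(iii)] If $\rho=\gamma_*\sigma$, then the pursuer has a strategy ensuring $\inf_{t\ge0}\|x(t)\|=0$ if and only if $\inf_{t\ge0}\|e^{tA}x_0\|=0$.
\end{itemize}
\end{Theorem}

We turn to exact capture. A \textbf{randomized strategy} is a strategy that depends on a sequence of independent random variables which the opponent does not see.

\begin{Theorem}\label{thm:exact}
Let $(A,B)$ be stabilizable with vanishing energy and let $h>0$.
\begin{itemize}
\item[(i)] Suppose that $(A,B)$ is null controllable in time $h$ and that $C=BF$ with $F:V\to U$ bounded. If $\rho>\gamma_*\sigma$, then from every $x_0$ the pursuer has a randomized strategy such that, against every strategy of the evader with lag $h$, with probability one $x(\tau)=0$ for some finite $\tau$.
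\item[(ii)] If $\rho<\gamma_*\sigma$, then from some initial states the evader has a strategy with lag $h$ which ensures $\|x(t)\|\ge1$ for all $t\ge0$.
\end{itemize}
\end{Theorem}

The next theorem covers the system of \cite{RMIK}. Its assumption on $e^{tA_j}$ follows from the uniform normalizability and stability required there.

\begin{Theorem}\label{thm:block}
Let $X=\ell^2$, $B=C=\id$ and $A=\diag(A_1,A_2,\dots)$, where the $A_j$ are real square matrices of order at most $d$ with $\sup_j\sup_{0\le t\le1}\|e^{tA_j}\|<\infty$. Let $\alpha$ be the supremum of the real parts of their eigenvalues, and suppose $\alpha\le0$. Then $(A,B)$ is stabilizable with vanishing energy and null controllable in every time. Moreover, $\gamma_*=0$ if $\alpha<0$, and $\gamma_*=1$ if $\alpha=0$.
\end{Theorem}

Thus for $\alpha<0$ the conjecture of \cite{RMIK} holds in the following form: for all $\rho,\sigma,h>0$, an evader with lag $h$ is captured exactly with probability one. For $\alpha=0$ it fails even for approximate capture. For instance, the system with $A_j=-j^{-1}\id$ is asymptotically stable, and yet for $\rho<\sigma$ the evader drives it to infinity from every nonzero state.

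Finally we consider two systems with interaction. Their state is $(w,\dot w)$ with the energy norm. Denote by $d^*(J)=\lim_{n\to\infty}\max_{j}\#(J\cap[j,j+n))/n$ the upper Banach density of a set $J\subset\ZZ$.

\begin{Theorem}\label{thm:waves}
In both of the following games $(A,B)$ is stabilizable with vanishing energy.
\begin{itemize}
\item[(i)] Let $\emptyset\ne J\subset\ZZ$ and $\varkappa\ge0$. Consider in $\ell^2(\ZZ)$ the chain
\[
\ddot w_j=-w_j+\varkappa(w_{j+1}-2w_j+w_{j-1})+u_j-1_J(j)v_j .
\]
Then $\gamma_*=1$ if $\varkappa=0$, while $d^*(J)\le\gamma_*^2\le2d^*(J)$ for every $\varkappa>0$.
\item[(ii)] Let $\mM$ be a compact connected smooth Riemannian manifold without boundary. Let $b,c$ be smooth real functions on $\mM$, and suppose that every geodesic meets $\{b\ne0\}$. For the game $\ddot w-\Delta w+w=bu-cv$ with $U=V=L^2(\mM)$,
\begin{equation}\label{eq:wave}
\gamma_*^2=\max\Big\{\sup_f\frac{\|cf\|^2}{\|bf\|^2},\ \sup_\mu\frac{\int c^2d\mu}{\int b^2d\mu}\Big\}.
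\end{equation}
Here $f$ runs over the eigenfunctions of $\Delta$, and $\mu$ over the probability measures on the unit cotangent bundle that are invariant under the geodesic flow.
\end{itemize}
\end{Theorem}

By (i), an arbitrarily weak coupling lets an arbitrarily weak pursuer complete approximate pursuit exactly when the evader's particles have upper Banach density zero. Formula \eqref{eq:wave} is a two-player counterpart of the formula of Humbert, Privat and Tr\'elat \cite{HPT} for the large time observability constant.

\section{Undamped modes}

\subsection{Preliminaries}
We recall three consequences of \eqref{eq:adm} from \cite[Chapter 4]{TW}. For locally square integrable controls, \eqref{eq:game} has a unique continuous solution in the sense that, for every $\phi\in D(A^*)$, the function $\la x,\phi\ra$ is absolutely continuous and
\begin{equation}\label{eq:weak}
\tfrac{d}{dt}\la x,\phi\ra=\la x,A^*\phi\ra+\la u,B^*\phi\ra-\la v,C^*\phi\ra .
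\end{equation}
There is a nondecreasing function $M\ge1$ such that
\begin{equation}\label{eq:apriori}
\|x(t)\|\le M(t)\big(\|x_0\|+\|u\|_{[0,t]}+\|v\|_{[0,t]}\big).
\end{equation}
Finally, $B^*(\lambda-A^*)^{-1}$ and $C^*(\lambda-A^*)^{-1}$ are uniformly bounded in a right half-plane. Hence, with $K_0$ independent of $\omega\in\RR$,
\begin{equation}\label{eq:res}
\|B^*\phi\|+\|C^*\phi\|\le K_0\big(\|\phi\|+\|(A^*-i\omega)\phi\|\big).
\end{equation}

Let $\psi$ be a smooth function of time with values in a finite dimensional real subspace of $D(A^*)$. By \eqref{eq:weak}, the function $y(t)=\la x(t),\psi(t)\ra$ satisfies
\begin{equation}\label{eq:y}
\dot y=\la u,B^*\psi\ra-\la v,C^*\psi\ra+\la x,\dot\psi+A^*\psi\ra .
\end{equation}

\begin{lemma}\label{lem:bounded}
If $M_0=\sup_{t\ge0}\|e^{tA}\|<\infty$ and $(A,B)$ is null controllable in some time $h$, then $(A,B)$ is stabilizable with vanishing energy.
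\end{lemma}

\begin{proof}
Split $x_0$ into $n$ equal parts. Let the $k$-th part move freely until time $(k-1)h$ and steer it to zero on $[(k-1)h,kh]$. The sum $u$ of these controls gives $x(nh)=0$, and $\|u\|_2^2\le K_h^2M_0^2\|x_0\|^2/n$.
\end{proof}

\subsection{Quasimodes}
A \emph{quasimode} is a sequence of complex unit vectors $\phi_n\in D(A^*)$ together with real numbers $\omega_n$ such that $\nu_n=\|(A^*-i\omega_n)\phi_n\|\to0$. Replacing $\phi_n$ by $i\phi_n$ if necessary, we may assume $\|\re\phi_n\|^2\ge1/2$. The real functions
\begin{equation}\label{eq:psi}
\psi_n(t)=\re(e^{-i\omega_nt}\phi_n)
\end{equation}
satisfy $\|\psi_n(t)\|\le1$ and $\|\dot\psi_n(t)+A^*\psi_n(t)\|\le\nu_n$.

\begin{lemma}\label{lem:modes}
Let $(A,B)$ be stabilizable with vanishing energy. Then $\gamma_*<\infty$, and every quasimode satisfies
\[
\liminf\|B^*\phi_n\|>0,\qquad \limsup\frac{\|C^*\phi_n\|}{\|B^*\phi_n\|}\le\gamma_* .
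\]
If $\gamma_*>0$, there is a quasimode along which this ratio tends to $\gamma_*$.
\end{lemma}

\begin{proof}
Apply Definition \ref{def:sve} with $\eps=1/4$ to $x_0=\psi_n(0)$. The function $y=\la x,\psi_n\ra$ falls from at least $1/2$ to at most $1/4$ within time $T$. By \eqref{eq:apriori} and \eqref{eq:y},
\[
\tfrac14\le\tfrac14\sqrt T\,\|B^*\phi_n\|+2TM(T)\nu_n .
\]
This proves the first inequality. The second then follows from \eqref{eq:gamma}.

Let $\gamma_*\in(0,\infty]$ and take positive $\gamma_n<\gamma_*$ tending to $\gamma_*$. By the definition of $\gamma_*$ there are unit vectors $\phi_n$ and real $\omega_n$ with
\[
\|C^*\phi_n\|^2>\gamma_n^2\|B^*\phi_n\|^2+n\nu_n^2 .
\]
By \eqref{eq:res} the left side is at most $K_0^2(1+\nu_n)^2$, so $\nu_n\to0$. Along this quasimode the ratio is bounded for large $n$ and exceeds $\gamma_n$. Hence $\gamma_*$ is finite and the ratio tends to it.
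\end{proof}

The lemma shows that (b) and (c) in Theorem \ref{thm:crit} are equivalent. Indeed, \eqref{eq:res} gives $\|\phi\|^2\ge(2K_0^2)^{-1}\|B^*\phi\|^2-\|(A^*-i\omega)\phi\|^2$. So \eqref{eq:hautus} implies \eqref{eq:gamma} with some $\gamma<\rho/\sigma$. Conversely, suppose that for every $n$ a unit vector $\phi_n$ violates \eqref{eq:hautus} with $c=1/n$ and $K=n$. By \eqref{eq:res} these vectors form a quasimode. By the lemma, $\gamma_*\ge\limsup\|C^*\phi_n\|/\|B^*\phi_n\|\ge\rho/\sigma$.

The evader will use quasimodes in the following real form.

\begin{lemma}\label{lem:test}
Let $(A,B)$ be stabilizable with vanishing energy, $\gamma_*>0$ and $h>0$. There are constants $b_0,\Lambda,H>0$ and smooth periodic functions $\psi_n$, each with values in a finite dimensional real subspace of $D(A^*)$ and with a period in $[h,H]$, such that
\[
\tfrac12\le\max_t\|\psi_n(t)\|^2\le1,\qquad \|B^*\psi_n(t)\|,\ \|C^*\psi_n(t)\|\le\Lambda,\qquad \max_t\|\dot\psi_n+A^*\psi_n\|\to0 .
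\]
Moreover, the mean values of $\|B^*\psi_n\|^2$ and $\|C^*\psi_n\|^2$ tend to $b_0$ and $\gamma_*^2b_0$ respectively.
\end{lemma}

\begin{proof}
Take the last quasimode of Lemma \ref{lem:modes}. Passing to a subsequence, we may assume that $\inf|\omega_n|>0$ or that $\omega_n\to0$.

In the first case use \eqref{eq:psi}. Some multiple of $2\pi/|\omega_n|$ lies in $[h,H]$, where $H=h+2\pi/\inf|\omega_n|$. The two mean values are $\frac12\|B^*\phi_n\|^2$ and $\frac12\|C^*\phi_n\|^2$.

In the second case $A^*\re\phi_n\to0$ and $A^*\im\phi_n\to0$. Put $Q(\phi)=\|C^*\phi\|^2-\gamma_*^2\|B^*\phi\|^2$. By \eqref{eq:gamma} with $\omega=0$, the upper limits of $Q(\re\phi_n)$ and $Q(\im\phi_n)$ are at most $0$. Their sum $Q(\phi_n)$ tends to $0$, so $Q(\re\phi_n)\to0$. Take the constant functions $\psi_n=\re\phi_n/\|\re\phi_n\|$, which again form a quasimode, and $H=h$.

In both cases $\Lambda$ exists by \eqref{eq:res}. Along a subsequence the mean of $\|B^*\psi_n\|^2$ converges, and its limit is positive by Lemma \ref{lem:modes}.
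\end{proof}

\section{Pursuit problem: Proof of Theorem \ref{thm:dich}(i)}

\subsection{The sampled system}
Fix $h>0$ and put $S=e^{hA}$ and $x_k=x(kh)$. Let $u_k$, $v_k$ be the restrictions of the controls to $[kh,(k+1)h)$, regarded as elements of $L^2(0,h;U)$ and $L^2(0,h;V)$. Then
\begin{equation}\label{eq:disc}
x_{k+1}=Sx_k+\mB u_k-\mC v_k,
\end{equation}
where $\mB u=\int_0^he^{(h-t)A}Bu(t)dt$ and $\mC$ is defined in the same way. These operators are bounded. For $\phi\in D(A^*)$ we have $\|\mB^*\phi\|=\|B^*e^{tA^*}\phi\|_{[0,h]}$ and $\|\mC^*\phi\|=\|C^*e^{tA^*}\phi\|_{[0,h]}$.

\begin{lemma}\label{lem:planch}
For every $\gamma>\gamma_*$ there is $K$ such that every real or complex sequence $p\in\ell^2(\ZZ;X)$ satisfies
\[
\|(\mC^*p_k)\|_2\le\gamma\|(\mB^*p_k)\|_2+K\|(S^*p_k-p_{k-1})\|_2 .
\]
\end{lemma}

\begin{proof}
By Parseval's identity for $\sum p_kz^k$ and Minkowski's inequality, it suffices to prove
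\begin{equation}\label{eq:circle}
\|\mC^*\phi\|\le\gamma\|\mB^*\phi\|+K\|(S^*-z)\phi\|\qquad\text{for }|z|=1 .
\end{equation}
By density we may take $\phi\in D(A^*)$. Put $\xi=\bar z(S^*-z)\phi$ and
\[
f(t)=e^{tA^*}\big(\phi+(1-t/h)\xi\big),\qquad 0\le t\le h .
\]
Then $f(h)=zf(0)$ and $A^*f-\dot f=h^{-1}e^{tA^*}\xi$. The functions $h^{-1/2}e^{i\omega t}$ with $e^{i\omega h}=z$ form an orthonormal basis of $L^2(0,h)$. Let $f_\omega\in D(A^*)$ be the coefficients of $f$ in this basis. Since $f(h)=zf(0)$, integration by parts shows that $A^*f-\dot f$ has coefficients $(A^*-i\omega)f_\omega$. Applying \eqref{eq:gamma} to each $f_\omega$ and summing, we get
\[
\|C^*f\|_{[0,h]}\le\gamma\|B^*f\|_{[0,h]}+K'\|\xi\|,
\]
with $K'$ independent of $z$ and $\phi$. The norms $\|C^*f\|_{[0,h]}$ and $\|B^*f\|_{[0,h]}$ differ from $\|\mC^*\phi\|$ and $\|\mB^*\phi\|$ by at most $\|\mC\|\|\xi\|$ and $\|\mB\|\|\xi\|$. This gives \eqref{eq:circle}.
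\end{proof}

\subsection{A Riccati operator of small norm}
For the rest of this section $(A,B)$ is stabilizable with vanishing energy. For $\eta>0$ consider \eqref{eq:disc} with $v=0$ and put
\[
\mathcal J_\eta(x_0)=\inf_u\sum_{k\ge0}\big(\|u_k\|^2+\eta\|x_k\|^2\big).
\]
Fix $\eps'\in(0,1/2]$, with its time $T$ from Definition \ref{def:sve}. Apply that definition repeatedly, each time to the state just reached. The $j$-th piece, $j\ge0$, contains at most $1+T/h$ sampling times. On it the control has norm at most $2^{-j}\eps'\|x_0\|$, and $\|x(t)\|\le2^{1-j}M(T)\|x_0\|$. If the pieces accumulate at a finite time, the state vanishes there and we continue with $u=0$. Hence
\begin{equation}\label{eq:J}
\eta\|x_0\|^2\le\mathcal J_\eta(x_0)\le\big(2\eps'^2+K(\eps')\eta\big)\|x_0\|^2 .
\end{equation}

The square summable solutions $(x_k,u_k)$ form a Hilbert space whose squared norm is the sum above. The function $\mathcal J_\eta^{1/2}$ is the quotient norm induced by the map that sends a solution to $x_0$. So $\mathcal J_\eta(x_0)=\la Px_0,x_0\ra$ for a bounded self-adjoint operator $P=P_\eta$. By \eqref{eq:J},
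\[
P_\eta\ge\eta\id,\qquad \lim_{\eta\to0}\|P_\eta\|=0 .
\]
Splitting off the first term of the sum gives $\mathcal J_\eta(x)=\eta\|x\|^2+\min_u\big(\|u\|^2+\mathcal J_\eta(Sx+\mB u)\big)$. Computing the minimum, we obtain the Riccati equation
\begin{equation}\label{eq:ric}
P=\eta\id+S^*PS-S^*P\mB G\mB^*PS,\qquad G=(\id+\mB^*P\mB)^{-1},\quad 0\le G\le\id .
\end{equation}

\subsection{The feedback}
The pursuer uses the feedback
\begin{equation}\label{eq:feedback}
u_k=-\kappa\,\mB^*P_\eta Sx_k .
\end{equation}
The operator $C$ enters only through the choice of the two numbers $\kappa$ and $\eta$. For small $\eta$ the sequence $P_\eta Sx_k$ nearly solves the adjoint equation, whatever the evader does. This allows us to apply Lemma \ref{lem:planch} to it.

\begin{proposition}\label{prop:gain}
For all $\gamma>\gamma_*$ and $\delta>0$ there are $\kappa,\eta>0$ such that under \eqref{eq:feedback}, for all $x_0\in X$ and all square integrable $v$,
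\begin{equation}\label{eq:gain}
\|u\|_2^2+\eta\sum_{k\ge0}\|x_k\|^2\le\gamma^2\|v\|_2^2+\delta\|x_0\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\gamma_0>\gamma_*$ and $\kappa\ge1$ such that $\gamma':=2\kappa\gamma_0/(2\kappa-1)<\gamma$. Put $\eps=\|P\|\ge\eta$ and take $\eta$ so small that $\eps\le1$. Below, $K$ denotes constants independent of $\eta$, $x_0$ and $v$. For $k\ge0$ set
\[
p_k=PSx_k,\qquad \beta_k=\mB^*p_k=-u_k/\kappa,\qquad w_k=\mB u_k-\mC v_k,\qquad W_k=\la Px_k,x_k\ra .
\]
By \eqref{eq:disc} and \eqref{eq:ric},
\begin{equation}\label{eq:lyap}
\begin{aligned}
W_{k+1}-W_k&=-\eta\|x_k\|^2+\la G\beta_k,\beta_k\ra+2\la p_k,w_k\ra+\la Pw_k,w_k\ra\\
&\le-\eta\|x_k\|^2-(2\kappa-1)\|\beta_k\|^2-2\la\mC^*p_k,v_k\ra+\eps\|w_k\|^2 .
\end{aligned}
\end{equation}
Let $\eta$ be so small that $\eps\kappa^2\|\mB\|^2\le2\kappa-1$. For $v=0$ we then get $W_{k+1}\le(1-\eta/\eps)W_k$, so the closed loop system is exponentially stable. Consequently all the sequences above are square summable for every square integrable $v$.

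Let $Z^2$ be the left side of \eqref{eq:gain} and let $Y^2=Z^2+\|v\|_2^2+\|x_0\|^2$. Summing \eqref{eq:lyap} and using $2\kappa-1\le\kappa^2$, we find
\begin{equation}\label{eq:Z}
\frac{2\kappa-1}{\kappa^2}Z^2\le2\|(\mC^*p_k)\|_2\|v\|_2+K\eps Y^2 .
\end{equation}
Put $p_k=0$ for $k<0$ and $w_{-1}=x_0$. Then $Px_k=p_{k-1}+Pw_{k-1}$ for $k\ge0$. Applying \eqref{eq:ric} to $x_k$ gives
\[
S^*p_k-p_{k-1}=Pw_{k-1}-\eta x_k+S^*P\mB G\beta_k,\qquad k\ge0 .
\]
Since $\eta\|(x_k)\|_2\le\sqrt\eta\,Z\le\sqrt\eps\,Y$, the right side has $\ell^2$ norm at most $K\sqrt\eps\,Y$. By Lemma \ref{lem:planch},
\[
\|(\mC^*p_k)\|_2\le\gamma_0Z/\kappa+K\sqrt\eps\,Y .
\]
Substituting into \eqref{eq:Z} we obtain $Z^2\le\gamma'Z\|v\|_2+K\sqrt\eps\,Y^2$, and therefore
\[
Z^2\le\gamma'^2\|v\|_2^2+2K\sqrt\eps\,\big(Z^2+\|v\|_2^2+\|x_0\|^2\big).
\]
As $\gamma'<\gamma$ and $\eps\to0$ with $\eta$, this implies \eqref{eq:gain} for small $\eta$.
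\end{proof}

Now let $\rho>\gamma_*\sigma$ and $\|x_0\|\le R$. Choose $\gamma>\gamma_*$ and $\delta>0$ with $\gamma^2\sigma^2+\delta R^2\le\rho^2$. By \eqref{eq:gain} the feedback is admissible against every admissible $v$, and $\sum\|x_k\|^2\le\rho^2/\eta$. So $\|x_k\|\le l$ for some $k\le\rho^2/(\eta l^2)$. On $[kh,(k+1)h]$ we have $\|x(t)\|\le M(h)(\|x_k\|+\|u_k\|+\|v_k\|)$, which tends to $0$. This proves Theorem \ref{thm:dich}(i), and with it the implication (c)$\Rightarrow$(a) of Theorem \ref{thm:crit}.

\section{Evasion problem: Proof of Theorems \ref{thm:crit} and \ref{thm:dich}}

\subsection{The echo}
Assume the hypotheses of Lemma \ref{lem:test}. Any function $\psi(t)=\pm\psi_n(t-s)$ obtained from that lemma will be called a \emph{test function}, and $\nu=\max\|\dot\psi+A^*\psi\|$ its \emph{defect}. The corresponding function $y=\la x,\psi\ra$ satisfies $y\le\|x\|$.

Let $0<\gamma<\gamma_*$ and $m=b_0(\gamma_*^2-\gamma^2)/2$. Discarding finitely many $n$, we may assume that for every test function the mean value of
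\[
g(t)=\|C^*\psi(t)\|^2-\gamma^2\|B^*\psi(t)\|^2
\]
is at least $m$. The defect can be taken arbitrarily small. The constants $\Lambda$ and $H$ do not depend on $\gamma$.

Fix a test function, a starting time $s$ and a step $q>0$. Put $I_j=[s+jq,s+(j+1)q)$ and suppose that, for all the intervals in use,
\begin{equation}\label{eq:window}
c_{j+2}:=\int_{I_{j+2}}\|C^*\psi\|^2dt>\gamma^2\int_{I_j}\|B^*\psi\|^2dt .
\end{equation}
This is always true when $q$ is a period of $\psi$. The \emph{echo} of an admissible control $u$ is the control $\hat v$ which vanishes on $I_0\cup I_1$ and is given by
\[
\hat v(t)=\frac1{c_{j+2}}\Big(\int_{I_j}\la u,B^*\psi\ra\,dt'\Big)C^*\psi(t),\qquad t\in I_{j+2}.
\]
It depends on $u$ with lag $q$, and
\begin{equation}\label{eq:echo}
\|\hat v\|_{[s,t]}\le\gamma^{-1}\|u\|_{[s,t]},\qquad \Big|\int_s^t\big(\la u,B^*\psi\ra-\la\hat v,C^*\psi\ra\big)dt'\Big|\le3\Lambda\rho\sqrt q .
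\end{equation}
The first bound follows from \eqref{eq:window} and the Cauchy--Schwarz inequality. For the second, note that the contribution of $u$ on $I_j$ is cancelled by that of $\hat v$ on $I_{j+2}$. At any time at most three contributions remain wholly or partly uncancelled, and each has modulus at most $\Lambda\rho\sqrt q$.

\subsection{End of the proof of Theorem \ref{thm:crit}}
It remains to show that (a) implies (c). Given $\eps>0$, apply (a) with $R=\rho/\eps$, $l=\rho$, $\|x_0\|=R$ and $v=0$. By linearity, $(A,B)$ is stabilizable with vanishing energy.

Suppose that $\rho\le\gamma_*\sigma$, so that $0<\gamma_*<\infty$. Use Lemma \ref{lem:test} with $h=1$. Let $\vartheta$ be the time given by (a) for $R=6\Lambda\rho\sqrt H+8$ and $l=1$. Choose first $\gamma<\gamma_*$, and then a test function with $\|\psi(0)\|^2\ge1/2$, so that
\[
\Lambda\rho\sqrt\vartheta\,(\gamma^{-1}-\gamma_*^{-1})\le1,\qquad \nu\vartheta M(\vartheta)(R+\rho+\sigma)\le1 .
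\]
Let $x_0=R\psi(0)$ and $v=(\gamma/\gamma_*)\hat v$, where the echo starts at $0$ and its step is a period of $\psi$ in $[1,H]$. Then $\|v\|_2\le\rho/\gamma_*\le\sigma$ and $\|v-\hat v\|_2\le\rho(\gamma^{-1}-\gamma_*^{-1})$. By \eqref{eq:y} and \eqref{eq:echo}, for $t\le\vartheta$,
\[
\|x(t)\|\ge y(t)\ge R/2-3\Lambda\rho\sqrt H-2=2 .
\]
This strategy of the evader has lag $1$, so it defeats every strategy of the pursuer. This contradicts (a), and Theorem \ref{thm:crit} is proved.

\subsection{Escape to infinity}\label{sec:far}
In this subsection and the next, $(A,B)$ is stabilizable with vanishing energy and $\rho<\gamma_*\sigma$. Fix $\rho/\sigma<\gamma_1<\gamma<\gamma_*$ and put
\[
\theta=\tfrac14\big(\sigma^2-\rho^2/\gamma_1^2\big)>0,\qquad E(s,t)=\|v\|_{[s,t]}^2-\gamma_1^{-2}\|u\|_{[s,t]}^2 .
\]
The quantity $E$ is additive over intervals, and $E(0,t)\le3\theta$ implies $\|v\|^2_{[0,t]}\le\sigma^2-\theta$. All estimates below are derived on the maximal interval on which $\|v\|_{[0,t]}\le\sigma$. They will give $E(0,t)\le3\theta$ there. By continuity the resource is therefore never exhausted, and $v$ is admissible.

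By \eqref{eq:apriori}, $\|x(t)\|\le N(t):=M(t)(\|x_0\|+\rho+\sigma)$. If $s\le t$ and $\nu N(t)\le1$, then \eqref{eq:y} gives, whatever the players do,
\begin{equation}\label{eq:holder}
|y(t)-y(s)|\le\Omega(t-s),\qquad\text{where }\Omega(\tau)=\Lambda(\rho+\sigma)\sqrt\tau+\tau .
\end{equation}
The evader will use controls of the form
\begin{equation}\label{eq:push}
v=\hat v-a(t)C^*\psi,\qquad a(t)\ge0 .
\end{equation}
Put $L=\Lambda^2\gamma^2/(\gamma^2-\gamma_1^2)$. We use \eqref{eq:y}, \eqref{eq:echo} and the inequality $(\xi+\zeta)^2\le\xi^2/\lambda+\zeta^2/(1-\lambda)$ with $\lambda=\gamma_1^2/\gamma^2$. They show that \eqref{eq:push}, started at time $s$, yields
\begin{equation}\label{eq:pushest}
E(s,t)\le L\int_s^ta^2dt',\qquad y(t)\ge y(s)+\int_s^t\big(a\|C^*\psi\|^2-\nu\|x\|\big)dt'-3\Lambda\rho\sqrt q .
\end{equation}

A test function with positive defect is useful only for a finite time. So the evader passes from one to the next, and the old one protects him while he builds up the new one.

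\begin{lemma}\label{lem:far}
Let $h>0$ be the number used in Lemma \ref{lem:test}. There are $R_1,\tau_1\ge1$, independent of $x_0$, with the following property. Suppose that $E(0,t)\le2\theta$ for $t\le t_1$, and that $\la x(t_1),\psi^0(t_1)\ra\ge R_1$ for a test function $\psi^0$ with defect at most $1/N(t_1+\tau_1)$. Then the evader can continue from $t_1$, with lag $h$ and with $v=0$ on $[t_1,t_1+h]$, so that $E(0,t)\le3\theta$ and $\|x(t)\|\ge1$ for $t\ge t_1$, and $\|x(t)\|\to\infty$.
\end{lemma}

\begin{proof}
Take $a_k>0$ with $L\sum_{k\ge1}a_k^2\le\theta h$. Put
\[
D=3\Lambda\rho\sqrt H+1,\qquad \Phi(t)=m\sum_{2\le j\le t/H}\frac1j .
\]
Since $\Phi(t)\to\infty$, we can choose $\tau_k\ge1$, then $R_k$, and then $T_k\ge\tau_k$ such that
\[
a_k\Phi(\tau_k)\ge D+k,\qquad R_k=k+\Omega(\tau_k),\qquad a_k\Phi(T_k)\ge D+R_{k+1}.
\]
Put $t_{k+1}=t_k+T_k$. None of these numbers depends on a particular test function. So for each $k\ge1$ we can now choose a test function $\psi^k$ with defect at most $1/(t_{k+2}N(t_{k+2}))$. Let $y^k=\la x,\psi^k\ra$, and for $k\ge1$ choose the sign of $\psi^k$ so that $y^k(t_k)\ge0$.

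On $[t_k,t_{k+1})$ the evader uses \eqref{eq:push} with $\psi=\psi^k$. The step is a period $q\in[h,H]$ of $\psi^k$, and
\[
a(t)=0\ \text{ for }t\le t_k+h,\qquad a(t)=\frac{a_k}{t-t_k}\ \text{ for }t>t_k+h .
\]
This control vanishes on $[t_k,t_k+h]$. Hence the whole rule, including the choice of signs, has lag $h$. By \eqref{eq:pushest}, $E(t_k,t)\le La_k^2/h$ on the $k$-th interval, so $E(0,t)\le3\theta$ for all $t$.

For $j\ge2$, the integral of $a\|C^*\psi^k\|^2$ over the $j$-th period after $t_k$ is at least $\frac{a_k}{jq}\cdot mq$. So \eqref{eq:pushest} gives
\[
y^k(t_k+t)\ge a_k\Phi(t)-D,\qquad 0\le t\le T_k .
\]
Thus $y^k\ge k$ on $[t_k+\tau_k,t_{k+1}]$, and $y^k(t_{k+1})\ge R_{k+1}$. On $[t_k,t_k+\tau_k]$ we use the preceding test function. By \eqref{eq:holder}, $y^{k-1}\ge R_k-\Omega(\tau_k)=k$ there. Hence $\|x(t)\|\ge k$ on all of $[t_k,t_{k+1}]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dich}(ii)}
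We take $h=1$ and show how to reach the hypotheses of Lemma \ref{lem:far} from any $x_0\ne0$. The difficulty is that $g$ is positive only on average, so the pursuer may be able to push $y$ back to zero. The evader therefore plays in rounds. These are arranged so that every round spoiled by the pursuer lowers $E$ by a fixed amount.

\emph{Step 1: constants.} Put $R=R_1+1$ and $\delta=\theta/(2R)$. Choose a constant $a>0$ with
\[
La^2\le\theta,\qquad La\le\delta m/16,\qquad am\le1,
\]
and put
\[
T_0=2+\frac{16\sigma^2}{\delta am}+\frac{\sigma^2}{\delta^2m}.
\]
Take a test function $\psi$ with
\begin{equation}\label{eq:defect}
\nu N(T_0+1+\tau_1)\le\tfrac14m\min(a,\delta)\le1 .
\end{equation}
Let $\bar g\ge m$ be the mean of $g$. Shift $\psi$ so that a primitive of $g-\bar g$, which is periodic, has its minimum at $0$. Then
\begin{equation}\label{eq:sun}
\int_0^tg\,dt'\ge mt\qquad\text{for all }t\ge0 .
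\end{equation}
In particular $g(0)\ge m$. By continuity there is $\tau\in(0,1]$ such that
\begin{equation}\label{eq:local}
\|C^*\psi(t)\|^2\ge\gamma^2\|B^*\psi(t')\|^2+m/2\qquad\text{for all }t,t'\in[-\tau,0].
\end{equation}
Put $r=am\tau/16$. Choose a unit vector $\chi\in D(A^*)$ with $\la x_0,\chi\ra>\|x_0\|/2$. Choose $\tau'\in(0,\tau]$ so small that $\Omega(\tau')\le r/2$ and that $\la x(t),\chi\ra\ge\|x_0\|/2$ on $[0,\tau']$ for all admissible controls. The latter is possible by \eqref{eq:weak} and \eqref{eq:apriori}. Finally, choose $q$ with $\tau/q\in\NN$ and $3\Lambda\rho\sqrt q\le am\tau'/8$.

\emph{Step 2: one round.} The first round starts at time $0$. A round starting at time $s$ uses the test function $\pm\psi(t-s-\tau)$, with the sign for which $y(s)\ge0$. In this step $\psi$, $g$ and $y$ refer to that function. All estimates are for times $t\le T_0$, where \eqref{eq:defect} applies. The round has two phases.

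The first phase is $[s,s+\tau]$. Here the evader uses \eqref{eq:push} with the constant $a$ and the step $q$. Condition \eqref{eq:window} holds by \eqref{eq:local}. By \eqref{eq:pushest}, \eqref{eq:defect} and \eqref{eq:local},
\begin{equation}\label{eq:phase1}
E(s,t)\le La^2\tau\le\min(\theta,\delta r),\qquad y(t)\ge\frac{am(t-s)}4-\frac{am\tau'}8 .
\end{equation}
In particular $y\ge am\tau'/8$ on $[s+\tau',s+\tau]$, and $y(s+\tau)\ge2r$.

In the second phase the evader plays $v=-\delta C^*\psi$. The phase ends at the first time $t\ge s+\tau$ at which $y(t)\ge R$ (success) or $y(t)=r$ (failure). After a failure a new round starts at once. We have $2\delta\la u,B^*\psi\ra\ge-\gamma^{-2}\|u\|^2-\delta^2\gamma^2\|B^*\psi\|^2$, so \eqref{eq:y} gives
\[
2\delta\dot y\ge\|v\|^2-\gamma^{-2}\|u\|^2+\delta^2g-2\delta\nu\|x\| .
\]
By \eqref{eq:sun} and \eqref{eq:defect}, the last two terms together have a nonnegative integral over $[s+\tau,t]$. Since $\gamma_1<\gamma$, it follows that
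\begin{equation}\label{eq:phase2}
E(s+\tau,t)\le2\delta\big(y(t)-y(s+\tau)\big).
\end{equation}
The right side is at most $2\delta R=\theta$ during the phase, and at most $-2\delta r$ at a failure.

\emph{Step 3: some round succeeds.} By \eqref{eq:phase1} and \eqref{eq:phase2}, each failed round contributes at most $-\delta r$ to $E$, and $E(0,t)\le2\theta$ throughout. Since $E(0,t)\ge-\rho^2/\gamma_1^2>-\sigma^2$, at most $\sigma^2/(\delta r)$ rounds fail. So the first phases have total length at most $1+16\sigma^2/(\delta am)$. By \eqref{eq:sun}, a second phase of length $t$ adds at least $\delta^2mt$ to $\int\|v\|^2$. So the second phases have total length at most $\sigma^2/(\delta^2m)$. The rounds therefore cannot fill $[0,T_0]$, and one of them succeeds at a time $t_*<T_0$.

Let $\Pi$ be the orthogonal projection onto the finite dimensional subspace of $D(A^*)$ spanned by $\chi$ and the values of $\psi$. We claim that
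\begin{equation}\label{eq:l0}
\|\Pi x(t)\|\ge l_0:=\min\big(r/2,\ am\tau'/8,\ \|x_0\|/2\big),\qquad 0\le t\le t_* .
\end{equation}
In each round this holds from time $s+\tau'$ on, by Step 2. On $[0,\tau']$ it holds by the choice of $\chi$. On $[s,s+\tau']$ in a later round, the function $y$ of the preceding round starts from $r$, and it stays at least $r/2$ by \eqref{eq:holder}.

\emph{Step 4: introducing a lag.} Regard the play constructed so far, with $v=0$ after $t_*$, as a model which the evader computes from $u$. In the actual game he uses $\tilde v(t)=v(t-h_0)$ up to time $t_1=t_*+h_0$. Here $0<h_0\le1$, and $v=0$ for negative times. Let $z(t)=\int_0^te^{(t-t')A}Cv(t')dt'$ for $t\ge0$, and $z(t)=0$ for $t<0$. The actual state is $\tilde x(t)=x(t)+z(t)-z(t-h_0)$.

By \eqref{eq:weak} and \eqref{eq:apriori}, $\Pi x$ and $\Pi z$ are H\"older continuous with exponent $1/2$ up to time $T_0+1$, with constants independent of $u$. So we can fix $h_0$, independently of $u$, such that
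\[
\|\Pi\tilde x(t)-\Pi x(\min(t,t_*))\|\le l_0/2\le1,\qquad 0\le t\le t_1 .
\]
By \eqref{eq:l0}, $\|\tilde x\|\ge l_0/2$ on $[0,t_1]$. Let $\psi^0$ be the test function of the successful round, delayed by $h_0$. Then $\la\tilde x(t_1),\psi^0(t_1)\ra\ge R-1=R_1$. Delaying $v$ does not increase $E(0,t)$, and the defect of $\psi^0$ is small enough by \eqref{eq:defect}. So from $t_1$ the evader continues by Lemma \ref{lem:far}. The time $t_1$ is known $h_0$ in advance, hence the whole strategy has lag $h_0$. This proves (ii) with $l=l_0/2$.

\subsection{Proof of Theorem \ref{thm:dich}(iii)}
Let $\rho=\gamma_*\sigma$ and $d_0=\inf_{t\ge0}\|e^{tA}x_0\|$.

Suppose $d_0=0$. By \eqref{eq:apriori}, also $\inf_{k\in\NN}\|e^{kA}x_0\|=0$. The pursuer plays $u=0$ until the first integer $k$ with $x(k)\ne e^{kA}x_0$. If there is no such $k$, then $\inf\|x(t)\|=0$. Otherwise $\|v\|_{[0,k]}\ge\|x(k)-e^{kA}x_0\|/M(k)>0$. The remaining resource of the evader is then at most some known $\sigma'\in(0,\sigma)$. Since $\rho>\gamma_*\sigma'$, the pursuer continues by (i).

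Suppose $d_0>0$. Take any strategy of the pursuer and let $v=0$. If $\|x(t)\|>d_0/2$ for all $t$, the strategy fails. Otherwise let $s$ be the first time with $\|x(s)\|=d_0/2$. Then $x(s)\ne e^{sA}x_0$, so $\|u\|_{[0,s]}>0$. Restricted to controls $v$ vanishing on $[0,s]$, the strategy is a strategy in the game starting from $x(s)\ne0$ with resources $\rho'$ and $\sigma$, for some $\rho'\in(0,\rho)$. By (ii) it fails again. Theorem \ref{thm:dich} is proved.

\section{Exact capture: Proof of Theorem \ref{thm:exact}}

(i) Choose $\gamma\in(\gamma_*,\rho/\sigma)$ and numbers $\theta_j>0$ with $\gamma^2\sigma^2+2\sum_{j\ge1}\theta_j\le\rho^2$. The pursuer makes a sequence of attempts. The first starts at $s_1=0$.

At the start $s_j$ of the $j$-th attempt he takes the feedback of Proposition \ref{prop:gain}, with sampling step $h$ and with $\delta\|x(s_j)\|^2\le\theta_j$. Let $\eta_j$ be its parameter. Put
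\[
Q_j=2\|F\|^2\sigma^2+2K_h^2\rho^2/\eta_j,
\]
and fix an integer $n_j\ge2Q_j/\theta_j$. The pursuer draws $k$ uniformly from $\{0,\dots,n_j-1\}$ and uses the feedback until time $s_j+kh$. On the next interval of length $h$ he plays
\begin{equation}\label{eq:strike}
u=Fv+u^0 .
\end{equation}
Here $u^0$ steers $x(s_j+kh)$ to zero in time $h$ and has norm at most $K_h\|x(s_j+kh)\|$. He switches to $u=0$ if the integral of $\|u\|^2$ over this interval reaches $\theta_j$. If the state at $s_{j+1}=s_j+(k+1)h$ is zero, he stops. Otherwise the next attempt begins.

Apply \eqref{eq:gain} to the control equal to $v$ on $[s_j,s_j+kh]$ and to zero afterwards. It gives $\|u\|^2_{[s_j,s_{j+1}]}\le\gamma^2\|v\|^2_{[s_j,s_{j+1}]}+2\theta_j$. So $u$ is admissible for every outcome of the draws.

Now fix a strategy of the evader with lag $h$, and condition on the draws before the $j$-th attempt. Consider the auxiliary play in which the pursuer keeps the $j$-th feedback for ever. His control is again admissible by \eqref{eq:gain}. Let $\bar x_k$ and $\bar v_k$ be the sampled states and the pieces of the evader's control after $s_j$ in this play. By \eqref{eq:gain},
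\[
\sum_{k\ge0}\big(\|F\|\|\bar v_k\|+K_h\|\bar x_k\|\big)^2\le Q_j .
\]
So at most $n_j/2$ terms of this sum exceed $\theta_j$.

If $k$ is drawn, the actual play agrees with the auxiliary one until $s_j+kh$. Because of the lag, the evader's control on the next interval is still $\bar v_k$. If the $k$-th term is at most $\theta_j$, then \eqref{eq:strike} is carried out in full. In that case $Bu-Cv=Bu^0$, and $x(s_{j+1})=0$. Hence each attempt succeeds with conditional probability at least $1/2$, and with probability one some attempt succeeds.

(ii) Apply Lemma \ref{lem:far} with the given $h$, with $t_1=0$ and with $x_0=2R_1\psi^0(0)$. Here $\psi^0$ is a test function with $\|\psi^0(0)\|^2\ge1/2$ and defect at most $1/\big(M(\tau_1)(2R_1+\rho+\sigma)\big)$. This completes the proof.

\section{Applications: Proof of Theorems \ref{thm:block} and \ref{thm:waves}}

\subsection{Block diagonal systems}
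The bound on $e^{tA_j}$ makes $e^{tA}=\diag(e^{tA_j})$ a strongly continuous semigroup. The control $u(t)=-h^{-1}e^{tA}x_0$ steers $x_0$ to zero in time $h$.

Fix a block $A_j$, of order $d_j\le d$. For $\tau>0$ let $z^{d_j}+\sum_{k=1}^{d_j}c_k(\tau)z^{d_j-k}$ be the characteristic polynomial of $e^{\tau A_j}$. Its roots lie in the closed unit disc, so $|c_k(\tau)|\le\binom{d_j}k$. By the Cayley--Hamilton theorem, $\id+\sum_kc_k(\tau)e^{-k\tau A_j}=0$. Averaging over $\tau\in(0,T)$ gives
\[
\id+\int_0^{Td}f_j(t)e^{-tA_j}dt=0,\qquad f_j(t)=\sum_{k=1}^{d_j}\frac{c_k(t/k)}{kT}1_{(0,kT)}(t),
\]
and $\|f_j\|_2\le2^d/\sqrt T$. Let $x_{j0}$ be the $j$-th block of $x_0$. The control with blocks $f_j(t)x_{j0}$ steers $x_0$ to zero in time $Td$, and its norm is at most $2^d\|x_0\|/\sqrt T$. So $(A,B)$ is stabilizable with vanishing energy.

Since $B=C$, Lemma \ref{lem:modes} shows that $\gamma_*=1$ if a quasimode exists, and $\gamma_*=0$ otherwise. If $\alpha=0$, unit eigenvectors of the matrices $A_j^*$ whose eigenvalues have real parts tending to $0$ form a quasimode. Let $\alpha<0$. A quasimode would satisfy
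\[
(e^{A^*}-e^{i\omega_n})\phi_n=\int_0^1e^{i\omega_n(1-t)}e^{tA^*}(A^*-i\omega_n)\phi_n\,dt\to0 .
\]
But the matrices $e^{A_j^*}-z$ with $|z|=1$ are uniformly bounded, and their determinants have modulus at least $(1-e^\alpha)^d$. By Cramer's rule their inverses are uniformly bounded. So there is no quasimode, and Theorem \ref{thm:block} is proved.

\subsection{Second order systems}
Both games of Theorem \ref{thm:waves} have the form $\ddot w+\Gamma^2w=bu-cv$, where $\Gamma\ge\id$ is self-adjoint and $b$, $c$ are bounded multiplication operators. In the variables $x=(\Gamma w,\dot w)$ we have
\[
A(x_1,x_2)=(\Gamma x_2,-\Gamma x_1),\qquad Bu=(0,bu),\qquad Cv=(0,cv),
\]
and $e^{tA}$ is unitary. The chain is null controllable: $\Gamma$ is bounded and $b=1$, so $w$ can be made to follow a cubic polynomial in $t$. The wave equation is null controllable in some time by the geometric control theorem \cite{RT,BLR}. Indeed, by compactness there are $\eps,T>0$ such that every geodesic of length $T$ meets $\{|b|>\eps\}$. So Lemma \ref{lem:bounded} applies in both cases.

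The complexified space is the orthogonal sum of the subspaces $\{(if,f)\}$ and $\{(-if,f)\}$. On them $A^*$ acts as $i\Gamma$ and $-i\Gamma$ respectively. After complex conjugation we may assume that a quasimode has $\omega_n\ge0$. Its component in the second subspace then tends to zero, because $\Gamma+\omega_n\ge\id$. By Lemma \ref{lem:modes}, $\gamma_*$ is the largest limit of $\|cf_n\|/\|bf_n\|$ along sequences with
\begin{equation}\label{eq:fn}
\|f_n\|=1,\qquad \|(\Gamma-\omega_n)f_n\|\to0 .
\end{equation}

\subsection{The chain}
If $\varkappa=0$, then $\Gamma=\id$, every unit vector satisfies \eqref{eq:fn} with $\omega_n=1$, and $\gamma_*=1$.

Let $\varkappa>0$. The operator $\Gamma$ is the Fourier multiplier with symbol $(1+2\varkappa(1-\cos\xi))^{1/2}$, which is even and strictly increasing on $[0,\pi]$. Take intervals of growing length in which the density of $J$ tends to $d^*(J)$. Their normalized indicator functions satisfy \eqref{eq:fn} with $\omega_n=1$. Hence $\gamma_*^2\ge d^*(J)$.

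Conversely, let \eqref{eq:fn} hold. Along a subsequence, $\omega_n$ tends to the value of the symbol at some $\xi_0\in[0,\pi]$. Write $f_n=f_n^++f_n^-$, where the Fourier transforms of the two terms are supported in $[0,\pi]$ and $[-\pi,0]$. By \eqref{eq:fn} these transforms concentrate at $\xi_0$ and $-\xi_0$. So $\|f_n^\pm(\cdot+1)-e^{\pm i\xi_0}f_n^\pm\|\to0$, and therefore $|f_n^\pm(\cdot+1)|^2-|f_n^\pm|^2\to0$ in $\ell^1$. For every fixed $k$ it follows that
\[
\sum_{j\in J}|f_n^\pm(j)|^2=\sum_{j\in\ZZ}|f_n^\pm(j)|^2\,\frac{\#(J\cap[j,j+k))}{k}+o(1).
\]
Now use $|f_n|^2\le2|f_n^+|^2+2|f_n^-|^2$ and $\|f_n^+\|^2+\|f_n^-\|^2=1$. Letting first $n\to\infty$ and then $k\to\infty$, we obtain $\gamma_*^2\le2d^*(J)$.

\subsection{The wave equation}
Here $\Gamma=(\id-\Delta)^{1/2}$. The denominators in \eqref{eq:wave} are positive, by Lemma \ref{lem:modes} and by the assumption on geodesics. We use two standard facts. The first is the invariance of semiclassical measures, and the second is Egorov's theorem applied to coherent states; see \cite[Chapters 5 and 15]{Z} and \cite[Section 3.4]{HPT}.
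\begin{itemize}
\item[(F1)] Let $\|f_n\|=1$, $\omega_n\to\infty$ and $\|(\Delta+\omega_n^2)f_n\|=o(\omega_n)$. Then there are a subsequence and an invariant probability measure $\mu$ such that $\int_\mM a|f_n|^2\to\int a\,d\mu$ for all $a\in C^\infty(\mM)$.
\item[(F2)] For every unit speed geodesic $\zeta$ there are smooth $f_n$ with $\|f_n\|=1$ such that $\int_\mM a|e^{it\Gamma}f_n|^2\to a(\zeta(t))$ for all $t\in\RR$ and $a\in C^\infty(\mM)$.
\end{itemize}

Take a sequence \eqref{eq:fn} along which the ratio tends to $\gamma_*$. If $\omega_n$ has a bounded subsequence, then a subsequence of $f_n$ converges to an eigenfunction, since $\Gamma^{-1}$ is compact. Otherwise $\omega_n\to\infty$. Replace $f_n$ by its normalized spectral projection onto $|\Gamma-\omega_n|\le1$. This changes $f_n$ by $o(1)$ and preserves \eqref{eq:fn}. Since $-\Delta-\omega_n^2=(\Gamma+\omega_n)(\Gamma-\omega_n)-\id$, fact (F1) now applies. In both cases $\gamma_*^2$ is at most the right side of \eqref{eq:wave}.

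For the opposite inequality, note that each normalized eigenfunction gives a constant sequence \eqref{eq:fn}. It remains to treat an invariant measure $\mu$. Let $\gamma>\gamma_*$, $T\in\NN$ and $\phi=(if_n,f_n)$ with $f_n$ from (F2). Apply Lemma \ref{lem:planch} with $h=1$ to the sequence $p_k=(S^*)^{T-1-k}\phi$ for $0\le k<T$, and $p_k=0$ otherwise. The difference $S^*p_k-p_{k-1}$ vanishes except at $k=0$ and $k=T$, where its norm is $\sqrt2$. Letting $n\to\infty$, we get
\[
\Big(\int_0^Tc^2(\zeta(t))dt\Big)^{1/2}\le\gamma\Big(\int_0^Tb^2(\zeta(t))dt\Big)^{1/2}+2K,
\]
with $K$ independent of $T$ and $\zeta$. Take the $L^2(\mu)$ norm with respect to the initial condition of $\zeta$, divide by $\sqrt T$ and let $T\to\infty$. By the invariance of $\mu$ this gives $\int c^2d\mu\le\gamma^2\int b^2d\mu$. Theorem \ref{thm:waves} is proved.

\section{Conclusion}

We have characterized the linear games with $L^2$ constraints in which approximate pursuit can be completed in the large. For pairs stabilizable with vanishing energy, stability helps the pursuer in a precise way: he has to outspend the evader only on the undamped modes, exact or approximate. Asymptotic stability does not exclude approximate undamped modes. This is why the conjecture of \cite{RMIK} needs the eigenvalues to stay away from the imaginary axis.

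Several questions remain. If $(A,B)$ is not stabilizable with vanishing energy, Theorem \ref{thm:crit} excludes pursuit in the large, but it does not describe the initial states from which the pursuer still wins. We do not claim that the time $K/l^2$ is optimal, and Theorem \ref{thm:exact} leaves the case $\rho=\gamma_*\sigma$ open. It would also be interesting to find the critical ratio for unbounded terminal sets and for particles with nonlinear interaction.

\end{document}
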